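\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\usepackage[algo2e,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\risk}{Risk}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Dimension-Free Minimax Robust Regret\\in Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online convex optimization in which $k$ unknown rounds are arbitrary outliers and regret is counted on the other rounds. Existing methods pay the full length of a gradient for each outlier. In high dimensions this can be polynomially more than robust estimators pay on i.i.d.\ data. We show that the rates of high-dimensional robust statistics are attainable even when all rounds are adversarial. If the sum of outer products of the inlier gradients has trace $V$ and spectral norm at most $\Lambda$, then a deterministic polynomial-time algorithm has robust regret $O(\sqrt V+\sqrt{k\Lambda})$. This is minimax optimal up to an absolute constant. For strongly convex losses the same method has logarithmic regret plus an optimal cost per outlier, set by the second moment of the gradients in a single direction. Some prior knowledge of $\Lambda$ is necessary. Finally, suppose we only know that the absolute projections of any $k$ inlier gradients on any direction sum to at most $\rho\le\sqrt V$. We prove that the minimax robust regret is then $\Theta(\sqrt V+\rho\sqrt{\ln 2k})$.
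\end{abstract}

\paragraph{keywords} Online convex optimization, outliers, high-dimensional robust statistics, minimax regret

\section{Introduction}

In high dimensions a harmful outlier need not be large. If gradients of length $G$ are spread evenly over $d$ dimensions, their typical component in a given direction is $G/\sqrt d$. Outliers of the same length that all point the same way pass every test based on norms, yet each has $\sqrt d$ times the influence of an ordinary point. Removing this factor efficiently was the breakthrough of algorithmic robust statistics \citep{DKK16,LRV16}. That theory concerns samples from a fixed distribution. We ask whether it has a counterpart in online convex optimization (OCO), where the ordinary data are adversarial too.

We work in the model of \citet{ESKK21}. In each round $t=1,\ldots,T$ the learner chooses $w_t$ from a convex set of diameter $D$, and then sees a convex loss $f_t$ with subgradient $g_t$ at $w_t$. It is judged by its \emph{robust regret}
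\begin{equation}\label{eq:regret}
 R_T(u,\cS)=\sum_{t\in\cS}\big(f_t(w_t)-f_t(u)\big)
\end{equation}
on an unknown set $\cS$ of inlier rounds that omits at most $k$ outliers. The outliers are unrestricted. By discarding long gradients, \citet{ESKK21} obtain the usual regret plus $O(DGk)$, where $G$ is the largest inlier gradient norm. For $\sigma$-strongly convex losses their overhead is at least of order $kG^2/\sigma$. Their matching lower bounds are one-dimensional, and they ask for bounds in terms of other natural properties of the losses.

In Section~\ref{sec:spectral} we replace the length of the inlier gradients by their size in a single direction. Let $V(\cS)=\sum_{t\in\cS}\|g_t\|^2$, and suppose that $\sum_{t\in\cS}g_tg_t^\top\preceq\Lambda I$. We give a deterministic polynomial-time algorithm with
\begin{equation}\label{eq:introconvex}
 R_T(u,\cS)\le\tfrac32D\sqrt{V(\cS)}+27D\sqrt{k\Lambda}.
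\end{equation}
There are no logarithmic factors, and both terms are optimal up to constants. For evenly spread gradients $\Lambda\approx TG^2/d$, so the cost per round of an $\epsilon$-fraction of outliers drops from $DG\epsilon$ to $DG\sqrt{\epsilon/d}$. This is the optimal contamination term of batch estimation with bounded covariance. If the inlier losses are $\sigma$-strongly convex and the average second moment of their gradients in each direction stays below $\nu^2$, the same method gives
\begin{equation}\label{eq:introstrong}
 R_T(u,\cS)=O\Big(\frac{G^2}{\sigma}\ln\Big(1+\frac Tk\Big)+k\Big(\frac{\nu^2}{\sigma}+\sigma D^2\Big)\Big).
\end{equation}
The cost per outlier is optimal when $\nu\ge\sigma D$, and it can be $d$ times smaller than $G^2/\sigma$. Unlike norm filtering, our method needs a scale parameter, $\Lambda$ or $\nu$. We show that a learner that knows nothing about $\Lambda$ must lose a factor of order $\sqrt k$ in \eqref{eq:introconvex}.

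In Section~\ref{sec:resilience} we weaken the spectral bound to a first-moment condition: along every direction, the absolute projections of any $k$ inlier gradients sum to at most $\rho$. A batch learner can then estimate the sum of the inlier gradients to within $O(\rho)$. Online learning is strictly harder, and we determine by how much. For $V(\cS)\le V$ and $V\ge\rho^2$, the minimax robust regret is
\begin{equation}\label{eq:introres}
 \Theta\big(D\sqrt V+D\rho\sqrt{\ln 2k}\big).
\end{equation}
The upper bound in \eqref{eq:introres} is an existence result, with no claim of efficiency.

\paragraph{Related Work}
The closest work is that of \citet{ESKK21}. \citet{BKT24} extend their model to dynamic regret with strongly convex losses and unknown $k$, using a non-convex robust loss. \citet{ZC25} treat unbounded domains in a related model, in which the feedback is corrupted but all rounds count. In all of these works the cost of an outlier scales with a bound on the gradient norm. \citet{CKMY21} study online regression and contextual bandits, assuming a linear model and responses that are corrupted at random times.

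In robust statistics, spectral filtering is due to \citet{DKK16,DKK17}. We use its standard soft version, with the standard argument that it removes more outlier weight than inlier weight; see \citet{SCV18}, and \citet{ORT26} for recent developments. Our first-moment condition is an uncentered form of the \emph{resilience} of \citet{SCV18}. Filtering was brought to stochastic optimization by \citet{Sever}, and \citet{GLZW25} obtained the optimal batch rates up to logarithmic factors. \citet{DKPP22} give streaming algorithms for i.i.d.\ data. \citet{KDXL24} estimate a mean whose coordinates are revealed over time. These results do not bound regret on adversarial sequences.

The obstacle to using a spectral filter online is that the learner moves. Any $k$ inliers have small total influence in each \emph{fixed} direction, but each of them may be aligned with the prediction $w_t$ of its own round. Moreover, an outlier may become recognizable only long after it has influenced the predictions. We deal with both problems through surrogate losses of limited influence, an idea that goes back to \citet{Huber64} and \citet{Catoni12} in estimation.

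\paragraph{Outline}
Section~\ref{sec:setting} fixes notation. Section~\ref{sec:spectral} establishes \eqref{eq:introconvex} and \eqref{eq:introstrong}, an application to Huber contamination, and the lower bounds. Section~\ref{sec:resilience} establishes \eqref{eq:introres}, and Section~\ref{sec:conclusion} lists open questions. The appendices contain the remaining proofs.

\section{Setting and Notation}\label{sec:setting}

The domain $\cW\subset\RR^d$ is compact and convex, with Euclidean diameter $D>0$. The adversary may choose $f_t$ after seeing $w_t$, and we assume that a subgradient $g_t$ at $w_t$ exists. We fix an integer $k\ge1$. The symbol $\cS$ always denotes a subset of $[T]=\{1,\ldots,T\}$ whose complement $\cO$ has at most $k$ elements. Both $\cS$ and the comparator $u\in\cW$ may be chosen in hindsight. By convexity, \eqref{eq:regret} is at most the linearized robust regret $\sum_{t\in\cS}g_t^\top(w_t-u)$. We describe the inliers by
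\[
 V(\cS)=\sum_{t\in\cS}\|g_t\|^2,\qquad
 \lambda(\cS)=\max_{\|v\|\le1}\sum_{t\in\cS}(v^\top g_t)^2,\qquad
 \rho(\cS)=\max_{\|v\|\le1}\ \max_{\substack{A\subseteq\cS\\|A|\le k}}\ \sum_{t\in A}|v^\top g_t|,
\]
and $G(\cS)=\max_{t\in\cS}\|g_t\|$. Note that $\rho(\cS)\le\min\{\sqrt{k\lambda(\cS)},\,kG(\cS)\}$. We write $y_+=\max\{y,0\}$ and $h(y)=(y^2-1)_+$.

\section{Robustness under Spectral Bounds}\label{sec:spectral}

\subsection{Upper Bounds}

We describe the algorithm in \emph{normalized units}. Points of $\cW$ are divided by $D$, so that the diameter is $1$. Gradients are replaced by $x_t=g_t/\tau$, where $\tau>0$ is a parameter. Regret is then measured in multiples of $\tau D$.

The filter uses a family $\cQ$ of \emph{scores} $q:\RR^d\to[0,\infty)$. We require that for every $\|v\|\le1$ some $q\in\cQ$ satisfies $q(x)\ge h(v^\top x)$ for all $x$. The main example is the family of \emph{spectral scores} $q(x)=(v^\top x)^2$ with $\|v\|\le1$.

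Given a center $m_t\in\cW$, the linearized regret of round $t$ against $w$ is $c_t-y$, where $c_t=x_t^\top(w_t-m_t)$ and $y=x_t^\top(w-m_t)$. We replace it by the surrogate $\phi_{c_t}(y)$, defined by
\[
 \phi_c(y)=\begin{cases}
 0&\text{if }c<-2,\\[2pt]
 c-y+\frac12(y-4)_+^2&\text{if }-2\le c\le4,\\[4pt]
 \dfrac{(c-y)^2-(2-y)_+^2}{c-2}&\text{if }c>4.
 \end{cases}
\]

\begin{lemma}\label{lem:phi}
Let $a=4/\max\{c,4\}$. The function $\phi_c$ is convex, continuously differentiable and piecewise quadratic, and
\begin{enumerate}
\item[(a)] $\phi_c(c)=0$, and $\phi_c'(c)$ equals $-1$ if $-2\le c\le4$ and $0$ otherwise;
\item[(b)] $\phi_c(y)\ge-7$;
\item[(c)] $\phi_c(y)\ge c-y-(|y|-2)_+$;
\item[(d)] $\phi_c''(y)\le a\,\ind\{y\ge2\}$ wherever the second derivative exists.
\end{enumerate}
\end{lemma}
\begin{proof}
For $c<-2$, use $c-y\le|y|-2$. For $-2\le c\le4$ we have $a=1$, and the minimum of $\phi_c$ is $\phi_c(5)=c-9/2$. For $c>4$, the function equals the parabola $(c-y)^2/(c-2)$ on $y\ge2$, and its tangent $c+2-2y$ on $y\le2$. It is therefore nonnegative and at least $c-y-(y-2)$ everywhere. Its curvature on $y>2$ is $2/(c-2)\le4/c$.
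\end{proof}

\begin{algorithm2e}[htb]
\caption{Follow the Filtered Leader}\label{alg:main}
\KwIn{Scores $\cQ$, budgets $0<B_1\le B_2\le\cdots$, and rules that choose a center $m_t\in\cW$ and a continuous regularizer $\Omega_t$ from the past}
\textbf{Initialize:} $F_0=0$.\\
\For{$t=1,2,\ldots$}{
 Play $w_t=\argmax_{w\in\cW}\{F_{t-1}(w)-\Omega_t(w)\}$ and observe $x_t$\;
 Set $c_t=x_t^\top(w_t-m_t)$, \ $a_t=4/\max\{c_t,4\}$, and the weight $b_t=1$\;
 \While{some $q\in\cQ$ has $\sum_{s\le t}a_sb_sq(x_s)>2B_t$}{
  Let $M=\max\{a_sq(x_s):s\le t,\ b_s>0\}$\;
  Replace $b_s$ by $b_s\big(1-a_sq(x_s)/M\big)$ for all $s\le t$\;
 }
 With the current weights, set $F_t(w)=\sum_{s\le t}b_s\,\phi_{c_s}\big(x_s^\top(w-m_s)\big)$\;
}
\end{algorithm2e}

Algorithm~\ref{alg:main} follows the regularized leader on the surrogates, while its filter keeps lowering the weights of past rounds. Let $z_t$ be the gradient at $w_t$ of the last summand of $F_t$. By Lemma~\ref{lem:phi}(a), $\|z_t\|^2\le a_tb_t\|x_t\|^2$, with $b_t$ taken at the end of round $t$. The stopping condition of the filter in the direction of $x_t$ thus gives
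\begin{equation}\label{eq:z}
 \|z_t\|^2\le\min\{\|x_t\|^2,\,2B_t+1\},\qquad\text{and }\|z_t\|^2\le2B_t\text{ for spectral scores.}
\end{equation}

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg:main} with spectral scores, or with any scores and a constant center. Suppose that $0\le\Omega_1\le\Omega_2\le\cdots$ and that $\Omega_t$ is $(6B_t+\gamma_t)$-strongly convex, with $\gamma_t>0$. Let $\cS$ satisfy
\begin{equation}\label{eq:budget}
 \sum_{s\in\cS,\,s\le t}q(x_s)\le B_t\qquad\text{for all }q\in\cQ\text{ and }t\le T.
\end{equation}
Then, in normalized units, for all $u\in\cW$,
\begin{equation}\label{eq:main}
 \sum_{t\in\cS}x_t^\top(w_t-u)\le\Omega_T(u)+\sum_{t=1}^T\frac{\|z_t\|^2}{2\gamma_t}+20k+\sum_{t\in\cS}\big(|x_t^\top(u-m_t)|-2\big)_+.
\end{equation}
\end{theorem}

The proof rests on three ideas. First, the surrogate regret is bounded below. Withdrawing a unit of weight from an old round therefore costs a constant, wherever the learner has moved in the meantime. Second, this lower bound makes the surrogate \emph{losses} $-\phi_c$ concave, but the filter limits their total curvature, and the regularizer absorbs it. Third, filtering an inlier by mistake costs about $c_t$, which can be large. For such a round the surrogate needs only curvature of order $1/c_t$. The filter can then remove the round more slowly by the same factor, which cancels the cost.

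\begin{proof}
\emph{Removed weight.} By \eqref{eq:budget}, a pass through the while loop increases $\sum_{s\in\cS}(1-b_s)/a_s$ by $\sum_{s\in\cS}b_sq(x_s)/M\le B_t/M$, where the sums run over the rounds so far. Since $a_s\le1$, the same pass increases $\sum_{s\in\cO}(1-b_s)$ by $\sum_{s\in\cO}a_sb_sq(x_s)/M\ge(2B_t-B_t)/M$. Hence at all times
\begin{equation}\label{eq:removed}
 \sum_{s\in\cS}(1-b_s)\le\sum_{s\in\cS}\frac{1-b_s}{a_s}\le\sum_{s\in\cO}(1-b_s)\le k.
\end{equation}

\emph{Curvature.} By Lemma~\ref{lem:phi}(d), the second derivative of $F_t$ at $w\in\cW$ along a unit vector $v$ is at most
\[
 \sum_{s\le t}a_sb_s\,\ind\{x_s^\top(w-m_s)\ge2\}\,(v^\top x_s)^2.
\]
For spectral scores this is at most $2B_t$. For a constant center $m$, use $\ind\{y\ge2\}z^2\le h(y)/3+h(z)$ and apply the stopping condition to the vectors $w-m$ and $v$. This gives the bound $8B_t/3$. In both cases $F_t$ is $3B_t$-smooth on $\cW$. So is each of its summands, because all of them are convex.

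\emph{Potential.} The function $F_{t-1}-\Omega_t$ is $(3B_t+\gamma_t)$-strongly concave on $\cW$. Let $P_t$ be its maximum, which is attained at $w_t$. Then for all $w\in\cW$,
\[
 F_{t-1}(w)-\Omega_t(w)\le P_t-\tfrac12(3B_t+\gamma_t)\|w-w_t\|^2.
\]
Let $\delta_t$ be the weight removed from earlier rounds during round $t$. By Lemma~\ref{lem:phi}(a,b) and smoothness,
\[
 F_t(w)\le F_{t-1}(w)+7\delta_t+z_t^\top(w-w_t)+\tfrac32B_t\|w-w_t\|^2.
\]
Adding these inequalities and maximizing over $w$ gives
\[
 \max_{\cW}(F_t-\Omega_t)\le P_t+7\delta_t+\frac{\|z_t\|^2}{2\gamma_t}.
\]
The left-hand side is at least $P_{t+1}$, and $P_1\le0$. From now on let $b_t$ denote the final weights. Summing over rounds, we obtain
\begin{equation}\label{eq:potential}
 F_T(u)\le\Omega_T(u)+7\sum_{t=1}^T(1-b_t)+\sum_{t=1}^T\frac{\|z_t\|^2}{2\gamma_t}.
\end{equation}

\emph{From surrogate to regret.} Put $y_t=x_t^\top(u-m_t)$ and $e_t=(|y_t|-2)_+$. The regret $c_t-y_t$ is at most $\phi_{c_t}(y_t)+e_t$ by Lemma~\ref{lem:phi}(c). It is also at most $4/a_t+2+e_t\le6/a_t+e_t$. Average these two bounds with weights $b_t$ and $1-b_t$, and sum over $\cS$. Using Lemma~\ref{lem:phi}(b) for the outliers,
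\[
 \sum_{t\in\cS}(c_t-y_t)\le F_T(u)+7\sum_{t\in\cO}b_t+6\sum_{t\in\cS}\frac{1-b_t}{a_t}+\sum_{t\in\cS}e_t.
\]
Now insert \eqref{eq:potential}. The terms with outlier weights sum to $7|\cO|\le7k$. Those with inlier weights sum to at most $13k$ by \eqref{eq:removed}.
\end{proof}

Each pass through the while loop sets a positive weight to zero. By \eqref{eq:removed} there are at most $2k$ passes in the entire run, so spectral scores need at most $T+2k$ top-eigenvector computations. With the regularizers below, each prediction maximizes a smooth, strongly concave function with condition number at most $2$. The algorithm therefore runs in polynomial time, given projections onto $\cW$. As usual, we treat these numerical subproblems as solved exactly.

\subsubsection{Examples}

The corollaries in this section are proved in Appendix~\ref{app:examples}. Parameters of the algorithm are given in normalized units, and regret bounds in the original units.

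\begin{corollary}[General Convex Losses]\label{cor:convex}
Take a constant center $m$, budgets $B_t=k$, and $\Omega_t(w)=\frac12(6k+\gamma_t)\|w-m\|^2$ with $\gamma_t=(3k+\sum_{s<t}\|z_s\|^2)^{1/2}$. Then for all $T$, all $u\in\cW$ and all $\cS$ with $\sup_{q\in\cQ}\sum_{t\in\cS}q(g_t/\tau)\le k$,
\[
 R_T(u,\cS)\le\tfrac32D\sqrt{V(\cS)}+27Dk\tau.
\]
In particular, spectral scores with $\tau=\sqrt{\Lambda/k}$ give \eqref{eq:introconvex} for all $\cS$ with $\lambda(\cS)\le\Lambda$.
\end{corollary}

Other scores exploit lighter tails. Suppose that in each direction only the $k$ largest of the numbers $(v^\top g_t)^2$, $t\in\cS$, are required to sum to at most $\Lambda$. Then at most $k$ of them exceed $\tau^2=\Lambda/k$, so the scores $q(x)=h(v^\top x)$ still give \eqref{eq:introconvex}. We do not know an efficient filter for these scores.

For strongly convex losses we let the budget grow with $t$. With a fixed center, the last sum in \eqref{eq:main} could then be linear in $T$, so we move the center to an average of recent predictions. Fix $m\in\cW$ and set $w_s=m$ for $s\in I_0=\{-k,\ldots,0\}$. Divide the rounds $1,2,\ldots$ into consecutive blocks $I_1,I_2,\ldots$ with $|I_j|=2^j(k+1)$.

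\begin{corollary}[Strongly Convex Losses]\label{cor:strong}
Given $\sigma,\nu>0$, let $\tau=24\nu^2/(\sigma D)$ and $\mu=\nu^2/\tau^2$. Use spectral scores, $B_t=\mu(t+k)$ and $\Omega_t(w)=6\mu\sum_{s=-k}^{t-1}\|w-w_s\|^2$. For $t\in I_j$, let $m_t$ be the average of the $w_s$ over $s\in I_{j-1}$. Suppose that $f_t$ is $\sigma$-strongly convex for $t\in\cS$ and that
\begin{equation}\label{eq:prefix}
 \sum_{s\in\cS,\,s\le t}g_sg_s^\top\preceq\nu^2(t+k)I\qquad\text{for all }t\le T.
\end{equation}
Then for all $u\in\cW$,
\[
 R_T(u,\cS)\le\frac{2G(\cS)^2}{\sigma}\ln\Big(1+\frac Tk\Big)+k\Big(\frac{484\nu^2}{\sigma}+\sigma D^2\Big).
\]
\end{corollary}

Condition \eqref{eq:prefix} always holds for $\nu\ge G(\cS)$. If the gradients have length $G$ and cycle through $d$ orthogonal directions, it holds with $\nu^2=G^2/\min\{d,k\}$.

\paragraph{Huber $\epsilon$-Contamination}
Let $f_t(w)=f(w,\xi_t)$, where the $\xi_t$ are i.i.d.\ from $(1-\epsilon)P+\epsilon Q$ with $Q$ arbitrary and $\epsilon\le1/2$. Let $\risk_P(w)=\ex_{\xi\sim P}f(w,\xi)$, and let $\bar w_T$ be the average prediction. \citet[Corollary~5]{ESKK21} bound the excess risk with a contamination term of order $DG\epsilon$. We obtain a term that does not involve $G$.

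\begin{corollary}\label{cor:huber}
Suppose that $\|\nabla f(w,\xi)\|\le G$ for all $w\in\cW$, $P$-almost surely. Suppose also that $\ex_P(v^\top\nabla f(w,\xi))^2\le\nu^2\le G^2$ for all $w\in\cW$ and $\|v\|\le1$. For $\delta\in(0,1)$, run the spectral learner of Corollary~\ref{cor:convex} with $k=\lceil2\epsilon T+\ln(3/\delta)\rceil$ and $\Lambda=2T\nu^2+G^2\ln(3d/\delta)$. Then with probability at least $1-\delta$,
\[
 \risk_P(\bar w_T)-\min_{u\in\cW}\risk_P(u)=O\bigg(D\nu\sqrt\epsilon+DG\sqrt{\frac{\ln(3d/\delta)}{T}}\bigg).
\]
\end{corollary}

The first term matches the batch lower bound of \citet{GLZW25}. The known dimension-free contamination rate thus follows from a guarantee for individual sequences.

\subsection{Lower Bounds}

All lower bounds in this paper allow randomized learners. The first two use a device of \citet{ESKK21}: a hidden coin decides which rounds are outliers.

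\begin{theorem}[Lower Bound for General Convex Losses]\label{thm:lower}
Let $\cW$ be the ball of diameter $D$ around $0$. Fix any vectors $p_1,\ldots,p_T$, and consider linear losses with $g_t=\xi_tp_t$ for independent uniform signs $\xi_t$. Then every learner has
\[
 \ex\Big[\max_{u,\cS}R_T(u,\cS)\Big]\ge\frac D8\Big(\sqrt{V([T])}+\rho([T])\Big).
\]
\end{theorem}
\begin{proof}
Neither $V=V([T])$ nor $\rho=\rho([T])$ depends on the signs. For $\cS=[T]$ the learner has expected loss $0$. The best comparator gains $\frac D2\|\sum_tg_t\|$. This norm has second moment $V$ and fourth moment at most $3V^2$, so by H\"older's inequality its mean is at least $\sqrt{V/3}$.

Next let $v$ and $A$ attain $\rho$, and let $\zeta$ be an independent uniform sign. Take $u=\zeta Dv/2$ and $\cO=\{t\in A:\zeta v^\top g_t>0\}$. The conditional probability of $t\in\cS$ given $\xi_1,\ldots,\xi_T$ is constant, so the learner's expected inlier loss is again $0$. The comparator's is $-D\rho/4$. The larger of the two lower bounds is at least their average.
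\end{proof}

Given $V\ge\Lambda$, take $k$ copies of a vector of length $\sqrt{\Lambda/k}$. Add vectors of length at most $\sqrt\Lambda$ in new orthogonal directions until $V([T])=V$. Then every $\cS$ has $\lambda(\cS)\le\Lambda$ and $V(\cS)\le V$, while $\rho([T])\ge\sqrt{k\Lambda}$. Hence \eqref{eq:introconvex} is minimax optimal whenever $d\ge\lceil V/\Lambda\rceil$ and $T\ge k+\lceil V/\Lambda\rceil$.

\begin{theorem}[Lower Bound for Strongly Convex Losses]
Let $\cW=[-D/2,D/2]$, $\nu\ge\sigma D$ and $T\ge k\nu^2/(\sigma D)^2$. There are random $\sigma$-strongly convex losses, $u$ and $\cS$ such that, for every learner, \eqref{eq:prefix} holds and $\ex R_T(u,\cS)\ge k\nu^2/(32\sigma)$.
\end{theorem}
\begin{proof}
Let $f_t(w)=\sigma w^2/2$, and add $\alpha\xi_tw$ in the last $k$ rounds, where $\alpha=\frac\nu2\sqrt{T/k}$. Since $|\sigma w|\le\nu/2$, and $T\le t+k$ in those rounds, \eqref{eq:prefix} follows from the triangle inequality. Among the last $k$ rounds, let the outliers be those with $\xi_t=\zeta$, with signs as above. Take $u=\zeta r$, where $r=k\alpha/(2\sigma T)\le D/4$. The learner's expected inlier loss is nonnegative. The comparator's is at most $\sigma Tr^2/2-k\alpha r/2=-k\nu^2/(32\sigma)$.
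\end{proof}

Since $G(\cS)^2\le\lambda(\cS)$, the method of \citet{ESKK21} comes within a factor $O(\sqrt k)$ of \eqref{eq:introconvex} without knowing any scale. No learner with so little information does better.

\begin{proposition}[Knowledge of the Scale Is Necessary]\label{prop:scale}
Let $\cW$ be the unit ball of $\RR^k$. Suppose that for every $T$ there are a learner and a finite constant $C_T$ such that
\[
 \ex R_T(u,\cS)\le C_T+K\big(\sqrt{V(\cS)}+\sqrt{k\lambda(\cS)}\big)
\]
for all fixed sequences of linear losses, all $u$ and all $\cS$. Then $K\ge\sqrt k/4$.
\end{proposition}
\begin{proof}
Use $k$ phases of $n$ rounds, with $n$ a multiple of $8$. In phase $i$ the gradient is $-M^ie_i$, where $e_i$ is the $i$th basis vector. The exception is one uniformly random round of the phase, the \emph{spike}, in which the gradient is $He_i$.

Fix $i$, and replace all gradients after phase $i$ by zero. Apply the guarantee with $u=e_i$ and the spikes as outliers, and divide by $M^i$. If first $n$ and then $M$ are chosen large enough, we get for every $H$ that
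\[
 \ex\sum_{t}(1-w_{t,i})\le2K\sqrt{kn}+1\le n/32,
\]
where the sum runs over the rounds of phase $i$ other than its spike. Let $r_j\in[0,2]$ be the mean of $1-w_{t,i}$ in the $j$th round of the phase, given that the spike has not occurred earlier. Then $\sum_jr_j(n-j)/n\le n/32$. So $\sum_{j\le7n/8}r_j\le n/4$, and hence $\sum_jr_j\le n/2$. At the spike we therefore have $\ex w_{t,i}\ge1/2$.

Now take the full sequence, with $\cS=[T]$ and $u=0$, and let $H\to\infty$. The expected regret is at least $kH/2-O(1)$, whereas the guarantee is at most $2K\sqrt kH+O(1)$.
\end{proof}

\section{Robustness under Resilience}\label{sec:resilience}

Theorem~\ref{thm:lower} suggests that the true price of outliers is $D\rho(\cS)$, which can be far below $D\sqrt{k\lambda(\cS)}$. In the batch setting this is correct. Two candidate inlier sets with resilience at most $\rho$ have gradient sums within $2\rho$ of each other, as one sees by comparing both with their intersection. Online, an additional factor $\sqrt{\ln 2k}$ is sufficient and, in the worst case, necessary.

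\begin{theorem}\label{thm:resupper}
There is an absolute constant $C$ with the following property. For all $\cW$, $T$, $k$ and $V,\rho>0$, some deterministic learner guarantees
\[
 R_T(u,\cS)\le D\sqrt V+CD\rho\sqrt{\ln2k}
\]
for all $u\in\cW$ and all $\cS$ with $V(\cS)\le V$ and $\rho(\cS)\le\rho$.
\end{theorem}

The proof is in Appendix~\ref{app:res}. By minimax duality the learner may be given a prior on the adversary, and it plays the posterior mean of $u$. The difficulty is that nothing is assumed about the outliers. In the analysis we reveal information gradually. An outlier that at first looks innocent then passes through a moment at which its posterior probability of being an inlier is exactly $1/2$. Its contribution can be charged to the equally likely event that it is an inlier under suspicion. Only $O(k)$ rounds come under suspicion on average, so resilience applies to them. The factor $\sqrt{\ln2k}$ pays for the later fluctuations of the posterior mean along their gradients.

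\begin{theorem}\label{thm:reslower}
For every $k\ge4$ and $\rho>0$ there are a cube $\cW$, a horizon $T$, and random linear losses, $u$ and $\cS$, with $V(\cS)\le\rho^2$ and $\rho(\cS)\le\rho$ always, such that every learner has
\[
 \ex R_T(u,\cS)\ge\frac{D\rho}{32}\sqrt{\lfloor\log_4k\rfloor}.
\]
\end{theorem}

Theorem~\ref{thm:lower} with many short vectors supplies the term $D\sqrt V$, and with a single vector it covers $k<4$. Together these results prove \eqref{eq:introres}, in the worst case over domains and horizons.

In the construction, the signs of the comparator are revealed one at a time. Each informative inlier depends on at most $\log_4k$ signs that are still secret, and it is hidden among decoys for the other values of those signs. A signed hypercube matrix, similar to that of \citet{Huang19} but in Gray code order, makes these inliers orthogonal.

\begin{proof}
Let $\ell=\lfloor\log_4k\rfloor$ and $n=2^\ell$. Let $J$ denote the matrix that reverses the order of the coordinates, and define
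\[
 A_0=(0),\qquad A_{j+1}=\begin{pmatrix}A_j&J\\-J&A_j\end{pmatrix}.
\]
By induction $A_j$ is skew-symmetric, $JA_j=-A_jJ$ and $A_j^2=-jI$. Thus $A=A_\ell$ has orthogonal rows. Each row has $\ell$ nonzero entries, equal to $+1$ above the diagonal and $-1$ below it. Let $N_i=\{j>i:A_{ij}=1\}$, so that $\sum_i|N_i|=n\ell/2$.

Take $\cW=[-1,1]^n$, so $D=2\sqrt n$, and draw $u$ uniformly from $\{-1,1\}^n$. Set $c=\rho/(2\sqrt{n\ell})$. For a small $\gamma>0$, set $\delta=c\gamma/(1-\gamma)$ and $T=\lceil2k/\gamma\rceil$. There is one phase for each $i$ with $N_i\ne\emptyset$, in increasing order. Phase $i$ has a fixed list that contains one vector from each antipodal pair in $\{-1,1\}^{N_i}$. Each of its rounds is independently of one of two types.
\begin{itemize}
\item With probability $1-\gamma$ it is a \emph{drift} round, with $g_t=-\delta\sum_{j<i}u_je_j$. Such rounds are inliers.
\item With probability $\gamma$ it is a \emph{candidate}, with $g_t=-c\sum_jA_{ij}\eta_je_j$. Here $\eta_j=u_j$ for $j<i$, and $(\eta_j)_{j\in N_i}$ is the next vector on the list times a fresh uniform sign. The round is an inlier if and only if $\eta$ agrees with $u$ on $N_i$.
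\end{itemize}
A phase ends when its list is exhausted. After the last phase all gradients are zero, and play stops at time $T$ in any case.

There are at most $n2^\ell\le k$ candidates, and hence at most $k$ outliers. Each phase has at most one inlier candidate. These inliers are orthogonal and have length $c\sqrt\ell$, so they contribute at most $\rho^2/4$ to $V(\cS)$ and $\rho/2$ to $\rho(\cS)$. The drift rounds contribute at most $Tn\delta^2$ and $k\sqrt n\,\delta$, respectively. Both tend to $0$ with $\gamma$, so the constraints hold for small $\gamma$.

In a round of phase $i$, let $d_t=\sum_{j<i}(1-u_jw_{t,j})\ge0$. A drift round has regret $\delta d_t$. An inlier candidate has regret
\[
 c\sum_jA_{ij}(1-u_jw_{t,j})\ge-cd_t+c\sum_{j\in N_i}(1-\eta_jw_{t,j}).
\]
Since $(1-\gamma)\delta=\gamma c$, the terms with $d_t$ have nonnegative total expectation. The signs $(u_j)_{j\in N_i}$ are independent of everything observed up to the end of phase $i$. So a candidate is an inlier with conditional probability $2^{-|N_i|}$, whatever its fresh sign. That sign is independent of $w_t$. The last sum therefore contributes $c|N_i|2^{-|N_i|}$ per candidate in conditional expectation, which adds up to $c|N_i|/2$ over a complete phase. By Markov's inequality all phases are completed with probability at least $1/2$. Hence $\ex R_T(u,\cS)\ge cn\ell/8=D\rho\sqrt\ell/32$.
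\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

The dimension-free rates of robust statistics do not require random data. Under a spectral bound on the inlier gradients they hold for adversarial online learning, in polynomial time and up to absolute constants. Under resilience alone, the worst-case cost of outliers is larger than in the batch setting by a factor of order $\sqrt{\ln2k}$.

Several questions remain. Proposition~\ref{prop:scale} uses gradients whose scales differ by a factor exponential in $k$. It leaves open the exact cost of adapting to $\Lambda$ within a polynomial range. Algorithm~\ref{alg:main} stores all past gradients, and we do not know how much memory \eqref{eq:introconvex} requires against an adaptive adversary. Finally, Theorem~\ref{thm:reslower} uses a cube, and we do not know whether the factor $\sqrt{\ln 2k}$ is needed on the Euclidean ball.

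\appendix

\section{Proofs for the Examples in Section~\ref{sec:spectral}}\label{app:examples}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
Let $Z_t=\sum_{s\le t}\|z_s\|^2$. By \eqref{eq:z}, $\|z_t\|^2\le3k$ in every round. So $\gamma_t^2\ge Z_t$, which gives $\sum_t\|z_t\|^2/(2\gamma_t)\le\sqrt{Z_T}$. Also $\Omega_T(u)\le3k+\gamma_T/2$. Again by \eqref{eq:z}, both $Z_T$ and $\gamma_T^2$ are at most $V(\cS)/\tau^2+6k^2$. Since $(|y|-2)_+\le h(y)/7$, the last sum in \eqref{eq:main} is at most $k/7$. The right-hand side of \eqref{eq:main} is therefore at most
\[
 \frac{3\sqrt{V(\cS)}}{2\tau}+\Big(3+\frac32\sqrt6+20+\frac17\Big)k\le\frac{3\sqrt{V(\cS)}}{2\tau}+27k.
\]
Multiply by $\tau D$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:strong}]
In normalized units the inlier losses are strongly convex with parameter $\sigma D/\tau=24\mu$, and \eqref{eq:prefix} is \eqref{eq:budget}. The regularizer $\Omega_t$ is $12B_t$-strongly convex, so Theorem~\ref{thm:main} applies with $\gamma_t=6B_t$. By \eqref{eq:z},
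\[
 \sum_{t=1}^T\frac{\|z_t\|^2}{2\gamma_t}\le\sum_{t\in\cS}\frac{\|g_t\|^2}{12\nu^2(t+k)}+\frac k6\le\frac{G(\cS)^2}{12\nu^2}\ln\Big(1+\frac Tk\Big)+\frac k6.
\]
For $t\in I_j$ we have $t+k\le4|I_{j-1}|$, and the center has a constant value $m^{(j)}$. By $(|y|-2)_+\le y^2/8$, then \eqref{eq:budget}, and then Jensen's inequality,
\[
 \sum_{t\in\cS\cap I_j}\big(|x_t^\top(u-m_t)|-2\big)_+\le\frac\mu2|I_{j-1}|\,\|u-m^{(j)}\|^2\le\frac\mu2\sum_{s\in I_{j-1}}\|u-w_s\|^2.
\]
The first and last terms of \eqref{eq:main} thus sum to at most $\frac{13}2\mu\sum_{s=-k}^T\|u-w_s\|^2$. By strong convexity, the robust regret is smaller than its linearization by at least $12\mu\sum_{s\in\cS}\|u-w_s\|^2$. This cancels all terms with $s\in\cS$. At most $2k+1$ terms remain, and they sum to at most $24\mu k$. Finally, multiply by $\tau D=24\nu^2/\sigma$ and note that $24\mu\tau D=\sigma D^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:huber}]
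We use the following consequence of the matrix Chernoff bound for adapted sequences \citep{Tropp11}. Let $X_t$ be adapted $d\times d$ matrices with $0\preceq X_t\preceq RI$ and $\sum_t\ex_{t-1}X_t\preceq\kappa I$. Then $\|\sum_tX_t\|\le2\kappa+R\ln(d/\delta')$ with probability at least $1-\delta'$.

Let $\cS$ be the set of rounds drawn from $P$. Apply the bound to the scalars $\ind\{t\notin\cS\}$ and to the matrices $\ind\{t\in\cS\}g_tg_t^\top$. With probability at least $1-2\delta/3$ there are at most $k$ outliers and $\lambda(\cS)\le\Lambda$, so \eqref{eq:introconvex} holds. Let $u_P$ minimize $\risk_P$. The online-to-batch conversion of \citet[Lemma~4]{ESKK21} gives, with probability at least $1-\delta/3$,
\[
 \risk_P(\bar w_T)-\risk_P(u_P)\le\frac{R_T(u_P,\cS)}{(1-\epsilon)T}+\frac{2DG}{1-\epsilon}\sqrt{\frac2T\ln\frac3\delta}.
\]
Put $r=\ln(3d/\delta)/T$. If $r>1$ the claim is trivial, since the excess risk is at most $DG$. Otherwise $k\Lambda/T^2=O\big((\epsilon+r)(\nu^2+G^2r)\big)=O(\epsilon\nu^2+G^2r)$ and $V(\cS)\le TG^2$, which gives the claim.
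\end{proof}

\section{Proof of Theorem~\ref{thm:resupper} from Section~\ref{sec:resilience}}\label{app:res}

After translating and rescaling we may assume that $0\in\cW$ and $D=1$.

\paragraph{Reduction to a Prior}
We use minimax duality as in \citet{AABR09} and \citet{BDKP15}. A \emph{scenario} is a tuple $(g_1,\ldots,g_T,\cS,u)$ that satisfies the constraints of the theorem. A deterministic learner assigns a point of $\cW$ to every history of gradients. The learners form a convex set, which is compact in the product topology. In each scenario the linearized robust regret is an affine continuous function of the learner. By compactness it suffices to meet the bound on every finite set of scenarios. By the minimax theorem it then suffices to meet it in expectation under every finitely supported prior, with a learner that knows the prior.

Fix such a prior. Let $u_t=\ex[u\mid g_1,\ldots,g_t]\in\cW$, and play $w_t=u_{t-1}$. Since $\ex\sum_t\|u_t-u_{t-1}\|^2\le1$, the Cauchy--Schwarz inequality gives $\ex\sum_{t\in\cS}g_t^\top(u_{t-1}-u_t)\le\sqrt V$. It remains to prove that
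\begin{equation}\label{eq:goal}
 \ex\sum_{t\in\cS}g_t^\top(u_t-u)=O\big(\rho\sqrt{\ln2k}\big).
\end{equation}

\paragraph{Revealing Information Gradually}
The next lemma uses the splitting of posteriors of \citet{AM95}.

\begin{lemma}\label{lem:refine}
On an enlarged finite probability space there are a filtration $\cG_0\subseteq\cdots\subseteq\cG_N$ and fixed times $n_1<\cdots<n_T<N$ with the following properties.
\begin{enumerate}
\item[(a)] The scenario is $\cG_N$-measurable, and its conditional law given $\cG_{n_t}$ is its conditional law given $g_1,\ldots,g_t$.
\item[(b)] Let $\pi_t(n)=\pr(t\in\cO\mid\cG_n)$, and say that round $t$ is \emph{flagged} at the first $n\ge n_t$ with $\pi_t(n)\ge1/2$. If this happens at a time $n>n_t$, then $\pi_t(n)=1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Reveal $g_1,\ldots,g_T$ and then $(\cS,u)$, in this order, through finitely many yes/no questions. Consider a question whose answer is yes with current conditional probability $p\in(0,1)$. We answer it by a series of random signals that, given the past, depend on the scenario only through the answer. During this process each $\pi_t$ is a fixed affine function of $p$.

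Let $[p_-,p_+]\subseteq[0,1]$ be the largest interval on which $\pi_t\le1/2$ for all unflagged rounds $t$ whose time $n_t$ has been reached. These rounds currently have $\pi_t<1/2$, so $p_-<p<p_+$. Write $p=\theta p_++(1-\theta)p_-$. Send the signal $+$ with probability $\theta p_+/p$ if the answer is yes, and with probability $\theta(1-p_+)/(1-p)$ if it is no. Otherwise send $-$. By Bayes' rule, $p$ moves to $p_+$ or $p_-$. No unflagged $\pi_t$ rises above $1/2$, and either the question is settled or a new round is flagged. Each question therefore takes at most $T+1$ signals, and once it is settled they carry no further information. Padding with empty steps makes the times $n_t$ deterministic.
\end{proof}

\paragraph{Resilience along the Posterior Mean}
Let $U_n=\ex[u\mid\cG_n]$, so that $U_{n_t}=u_t$ and $U_N=u$. Resilience controls the inliers along one fixed vector. We need to control them along $U_n$, read at a different time for each round.

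\begin{lemma}\label{lem:transfer}
Let $\theta_t\in[n_t,N]$ be stopping times. Let $\beta_t\in[0,1]$ be $\cG_{\theta_t}$-measurable, with $\ex[(\sum_t\beta_t)^2]\le(4k)^2$. Then, with $L=\ln(2k^3)$,
\[
 \ex\sum_{t\in\cS}\beta_t\,|g_t^\top U_{\theta_t}|\le\big(17+18\sqrt L\big)\rho.
\]
\end{lemma}
\begin{proof}
Inliers have $\|g_t\|\le\rho$, so we may set $\beta_t=0$ whenever $\|g_t\|>\rho$. Let $K=1+\sum_t\beta_t/k$, so that $\ex K^2\le25$. For any $v$, the $k$ largest of the numbers $|g_t^\top v|$, $t\in\cS$, sum to at most $\rho\|v\|$, and each of the others is at most $\rho\|v\|/k$. Hence, at every outcome,
\begin{equation}\label{eq:weighted}
 \sum_{t\in\cS}\beta_t|g_t^\top v|\le K\rho\|v\|\qquad\text{for all }v.
\end{equation}
Let $\Delta_n=U_n-U_{n-1}$ and $\Gamma=\sum_n\big(\Delta_n\Delta_n^\top+\ex[\Delta_n\Delta_n^\top\mid\cG_{n-1}]\big)$. Then $\ex\tr\Gamma\le2$. At each outcome, average \eqref{eq:weighted} over a centered Gaussian vector $v$ with covariance $\Gamma$. A standard normal variable has mean absolute value above $1/1.27$, so
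\begin{equation}\label{eq:gauss}
 \ex\sum_{t\in\cS}\beta_t\sqrt{g_t^\top\Gamma g_t}\le1.27\rho\,\ex\big[K\sqrt{\tr\Gamma}\big]\le9\rho.
\end{equation}

Now fix $t$, condition on $\cG_{\theta_t}$, and suppose that $\|g_t\|\le\rho$. Let $Y=g_t^\top(u-U_{\theta_t})/\rho\in[-1,1]$ and $s=\sqrt{g_t^\top\Gamma g_t}/\rho$. Apply the inequality $e^{x-x^2/2}\le1+x+x^2/2$ to the martingale increments of $\eta Y$. As in \citet{BT08}, this gives
\[
 \ex\big[e^{\eta Y-\eta^2s^2/2}\,\big|\,\cG_{\theta_t}\big]\le1\qquad\text{for every }\eta\in\RR.
\]
By Markov's inequality and a union bound over $2k^2$ values, with conditional probability at least $1-1/k$,
\[
 |Y|\le\eta s^2/2+L/\eta\qquad\text{for all }\eta\in\{1,\ldots,k^2\}.
\]
If $s<\sqrt L$, the choice $\eta=\min\{k^2,\lceil\sqrt L/s\rceil\}$ yields $|Y|\le2\sqrt L\,s+L/k^2$. If $s\ge\sqrt L$, the same bound holds because $|Y|\le1\le2L$. Since $L\le2k$, we conclude that
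\[
 \ex\big[(|Y|-2\sqrt L\,s)_+\,\big|\,\cG_{\theta_t}\big]\le3/k.
\]
Finally,
\[
 |g_t^\top U_{\theta_t}|\le|g_t^\top u|+2\sqrt L\sqrt{g_t^\top\Gamma g_t}+\rho\,(|Y|-2\sqrt L\,s)_+.
\]
Multiply by $\beta_t$, sum over $\cS$ and take expectations. The first term contributes at most $5\rho$ by \eqref{eq:weighted}, and the second at most $18\sqrt L\rho$ by \eqref{eq:gauss}. For the third, extend the sum to all $t$ and condition on $\cG_{\theta_t}$. It contributes at most $(3\rho/k)\,\ex\sum_t\beta_t\le12\rho$.
\end{proof}

\paragraph{Charging Outliers to Inliers}
Let $\cC$ be the set of rounds that are ever flagged. Let $\theta_t$ be the time at which round $t$ is flagged, with $\theta_t=N$ for $t\notin\cC$. Fix $t$, and abbreviate
\[
 y_0=g_t^\top U_{n_t},\quad y_1=g_t^\top U_{\theta_t},\quad y_2=g_t^\top u,\qquad p_0=\pi_t(n_t),\quad p_1=\pi_t(\theta_t).
\]
Let $E=\{p_0<1/2\}$ and $\alpha_t=\ind_E\,p_0/(1-p_0)\in[0,1]$. Outside $E$ we have $y_1=y_0$. By optional stopping,
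\[
 \ex[\ind_{t\in\cS}(y_0-y_1)]=\ex[(1-p_1)(y_0-y_1)]=\ex[p_1(y_1-y_0)]=\ex[\ind_Ep_1y_1]-\ex[\ind_Ep_0y_0].
\]
On $E$, Lemma~\ref{lem:refine}(b) gives $p_1=1/2$ if $t\in\cC$. If $t\notin\cC$, then $p_1=\pi_t(N)=0$. In both cases $p_1=\ind_{t\in\cC}(1-p_1)$. Hence
\[
 \ex[\ind_Ep_1y_1]=\ex[\ind_E\ind_{t\in\cC\cap\cS}\,y_1],\qquad\ex[\ind_Ep_0y_0]=\ex[\ind_{t\in\cS}\,\alpha_ty_0].
\]
Moreover $y_1=y_2$ for $t\notin\cC$. Adding $\ex[\ind_{t\in\cS}(y_1-y_2)]$ and summing over $t$, we obtain
\begin{equation}\label{eq:charge}
 \ex\sum_{t\in\cS}g_t^\top(u_t-u)\le\ex\sum_{t\in\cS}\Big(\alpha_t|g_t^\top U_{n_t}|+2\,\ind_{t\in\cC}|g_t^\top U_{\theta_t}|+\ind_{t\in\cC}|g_t^\top U_N|\Big).
\end{equation}

It remains to check that the weights in \eqref{eq:charge} meet the moment condition of Lemma~\ref{lem:transfer}. We have $\alpha_t\le2\pi_t(n_t)$ and $\ind_{t\in\cC}\le2\pi_t(\theta_t)$. For any stopping times $\vartheta_t\le N$, let $H_n=\sum_{t\in\cO}\ind\{\vartheta_t=n\}$, so that $\sum_nH_n\le k$. Let $\bar H_n=\ex[H_n\mid\cG_n]$, so that $\bar H=\sum_n\bar H_n=\sum_t\pi_t(\vartheta_t)$. Then
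\[
 \ex\bar H^2\le2\,\ex\sum_n\bar H_n\sum_{j\le n}\bar H_j=2\,\ex\sum_nH_n\sum_{j\le n}\bar H_j\le2k\,\ex\bar H\le2k^2.
\]
Thus $\sum_t\alpha_t$ and $|\cC|$ both have second moment at most $8k^2$. Lemma~\ref{lem:transfer} applies to each of the three terms in \eqref{eq:charge}. This proves \eqref{eq:goal}, and with it Theorem~\ref{thm:resupper}. \qed

\end{document}
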